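\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nullity}{nullity}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}

\title{Well-Posedness of Sparse Regularized Linear Regression\\ by Projection of the Epigraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Everink, Dong and Andersen characterized the well-posedness of least squares problems with a convex piecewise linear regularizer by the dimensions of the subdifferentials that meet the row space of the forward operator. We give a short proof of their theorem. The epigraph of the regularizer is projected to the data space and redundant inequalities are discarded. One dimension count then gives both uniqueness and the piecewise affine structure needed for continuity. No faces, polyhedral complexes or conjugate functions are used. The proof needs no assumption on the dimension of the domain, and it supplies a condition for existence that the original statement omits.
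\end{abstract}

\section{Introduction}

In linear inverse problems and in regression, an unknown $x\in\R^n$ is to be recovered from data $b\approx Ax$, where $A\in\R^{m\times n}$. Since the data rarely determine $x$, one adds a regularizer $f$ and considers
\begin{equation}\label{eq:ls}
 S(b):=\argmin_{x\in\R^n}\left\{\tfrac12\|Ax-b\|_2^2+f(x)\right\}.
\end{equation}
The lasso, total variation on graphs and polyhedral constraints all lead to a \emph{convex piecewise linear} regularizer,
\begin{equation}\label{eq:f}
 f(x)=\max_{i}\{v_i^Tx+w_i\}+\chi_P(x),\qquad
 P=\{x\mid p_j^Tx\le q_j\text{ for all }j\}\neq\emptyset.
\end{equation}
Here $i$ and $j$ run over finite sets, and $\chi_P$ is $0$ on $P=\dom(f)$ and $\infty$ elsewhere. Problem \eqref{eq:ls} is \emph{well-posed} if
\begin{enumerate}
 \item $S(b)$ is non-empty for every $b\in\R^m$,
 \item $S(b)$ never has more than one point,
 \item the resulting map $b\mapsto S(b)$ is continuous.
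\end{enumerate}

Sufficient conditions for uniqueness of the lasso and the generalized lasso were given in \cite{Tib,AT}. A necessary and sufficient condition for uniqueness for all data was found for the lasso in \cite{ES}, for polyhedral norms in \cite{ST}, and for polyhedral gauges in \cite{GSST}. Everink, Dong and Andersen \cite[Theorem 1.1]{EDA} extended it to the functions \eqref{eq:f} with $\dim(P)=n$ and added continuity. Their proof, like those in \cite{ST,GSST}, studies a smallest face of a subdifferential that meets the row space $\row(A)$.

In this work, we prove their theorem by a more direct argument, in the following form. Call $x$ \emph{accessible} if $\row(A)\cap\partial f(x)\neq\emptyset$.

\begin{theorem}[characterization of well-posedness]\label{thm:main}
Let $A\in\R^{m\times n}$, let $f$ be convex piecewise linear, and put $r=\dim(A\dom(f))$. Problem \eqref{eq:ls} is well-posed if and only if
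\begin{itemize}
 \item[\rm(E)] some point is accessible, and
 \item[\rm(U)] $\dim(\partial f(x))\ge n-r$ for every accessible $x$.
\end{itemize}
In that case $S$ is Lipschitz continuous on $\R^m$.
\end{theorem}

If $\dim(\dom(f))=n$, then $r=\rank(A)$ and $n-r=\nullity(A)$, so (U) is exactly the condition of \cite{EDA}. Condition (E) is not stated there, but it cannot be left out. For $A=[1\ \ 0]$ and $f(x)=x_2$ no point is accessible, so (U) holds vacuously, yet \eqref{eq:ls} has no solution. The same happens whenever (E) fails, so Theorem~\ref{thm:main} contains the statement of \cite{EDA} in every case where that statement is true. By Proposition~\ref{prop:ex}, (E) is automatic when $f$ is bounded below.

The proof first minimizes $f$ over each \emph{fiber} $\{x\mid Ax=z\}$. Write the minimum value as a maximum of as few affine functions of $z$ as possible. Each of them is then active on a set of dimension $r$. The minimizers above this set form a convex set, whose dimension is at most $r$ by (U). Hence $A$ is injective on it, and the minimizer is unique and piecewise affine in $z$.

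Several ingredients are known. Minimization over fibers is classical \cite[Corollary 19.3.1]{Roc}, and it is used to study existence and stability for \eqref{eq:ls} in \cite{XZ,BIJMN,YYZ}. The need for (E) is also noted in \cite{XZ}. Lifting full-dimensional pieces of a projected polyhedron is an idea from parametric linear programming; see Walkup and Wets \cite{WW} and, for its relation to uniqueness, Sturmfels and Thomas \cite{StT}. Our proof that (U) is necessary is the perturbation argument of \cite{ST,GSST,EDA}, written directly in terms of \eqref{eq:f}. Results by which uniqueness implies Lipschitz continuity can be found in \cite{Rob,CHNS}; we do not use them. Our contribution is the proof that (U) is sufficient by a dimension count over an irredundant representation.

Section~\ref{sec:cpl} contains two elementary lemmas, and Section~\ref{sec:wp} proves Theorem~\ref{thm:main}. Section~\ref{sec:imp} covers the other data fidelity functions of \cite{EDA} and compares the proofs.

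\section{Convex piecewise linear functions and their projections}\label{sec:cpl}

Recall that $y\in\partial f(x)$ means $f(x')\ge f(x)+y^T(x'-x)$ for all $x'$. For a non-empty set $F$, let $\dir(F)$ be the linear span of $F-F$. Thus $\dim(F)=\dim(\dir(F))$ and $\dir(AF)=A\dir(F)$. We use three textbook facts.
\begin{itemize}
 \item \emph{Fourier--Motzkin elimination.} A linear image of a polyhedral set is polyhedral \cite[Theorem 19.3]{Roc}.
 \item \emph{Relative interior.} A non-empty convex set $F$ has a point $x$ such that, for each $d\in\dir(F)$, we have $x+td\in F$ for all $t$ near $0$ \cite[Theorem 6.2]{Roc}.
 \item \emph{Fermat's rule.} If $h$ is convex and differentiable everywhere and $f$ is proper and convex, then $x$ minimizes $h+f$ if and only if $-\nabla h(x)\in\partial f(x)$ \cite[Theorems 23.8 and 25.1]{Roc}. In particular,
 \begin{equation}\label{eq:fermat}
  x\in S(b)\iff A^T(b-Ax)\in\partial f(x).
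 \end{equation}
\end{itemize}

\subsection{Affine directions}

\begin{lemma}[affine directions]\label{lem:dir}
Let $y\in\partial f(x)$. A vector $d$ is orthogonal to $\partial f(x)-y$ if and only if
\begin{equation}\label{eq:flat}
 f(x+td)=f(x)+t\,y^Td\quad\text{for all $t$ near $0$}.
\end{equation}
Hence these vectors $d$ form a subspace of dimension $n-\dim(\partial f(x))$.
\end{lemma}

\begin{proof}
If \eqref{eq:flat} holds and $y'\in\partial f(x)$, then $t\,y^Td\ge t\,y'^Td$ for small $t$ of both signs, so $(y'-y)^Td=0$.

Conversely, let $d$ be orthogonal to $\partial f(x)-y$. By the definition of a subgradient, $v_i\in\partial f(x)$ whenever $v_i^Tx+w_i=f(x)$, and $y+p_j\in\partial f(x)$ whenever $p_j^Tx=q_j$. So $v_i^Td=y^Td$ and $p_j^Td=0$ for these active indices. The other terms and constraints in \eqref{eq:f} stay inactive at $x+td$ for $t$ near $0$, which gives \eqref{eq:flat}.
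\end{proof}

\subsection{Projection to the data space}

Let $C:=A\dom(f)$, a polyhedral set of dimension $r$. For $z\in C$, define
\[
 g(z):=\inf\{f(x)\mid Ax=z\},\qquad M(z):=\{x\mid Ax=z,\ f(x)=g(z)\},
\]
and set $g=\infty$ outside $C$.

\begin{lemma}[full-dimensional pieces]\label{lem:proj}
Suppose that $f$ is bounded below on each fiber. Then $M(z)\neq\emptyset$ for all $z\in C$. Moreover, there are affine functions $\ell_i(z)=u_i^Tz+c_i$, $i=1,\dots,s$, such that $g=\max_i\ell_i$ on $C$ and each of the polyhedral sets
\[
 C_i:=\{z\in C\mid g(z)=\ell_i(z)\},
\]
which together cover $C$, has dimension $r$.
\end{lemma}

\begin{proof}
The set $Q=\{(Ax,t)\mid f(x)\le t\}$ is a linear image of the epigraph of $f$, hence polyhedral. For $z\in C$, the half-line $\{t\mid (z,t)\in Q\}$ is closed and bounded below, so it equals $[g(z),\infty)$. In particular $M(z)\ne\emptyset$. The defining inequalities of $Q$ that involve $t$ therefore have the form $t\ge\ell_i(z)$, and $g=\max_i\ell_i$ on $C$.

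Choose such a representation of $g$ on $C$ with the fewest terms. Each $\ell_i$ is then strictly larger than all the others at some point of $C$, since otherwise it could be dropped. So $C_i$ contains all points of $C$ near that point. As $C$ is convex, $\dim(C_i)=\dim(C)=r$.
\end{proof}

For example, let $f=\|\cdot\|_1$ on $\R^2$ and $A=[1\ \ a]$ with $0\le a\le1$. Then $r=1$ and $g(z)=\max\{z,-z\}$. The minimizers above the piece $[0,\infty)$ form a ray if $a<1$, and $A$ is injective on this ray. If $a=1$ they fill a quadrant, in whose interior (U) fails.

\section{Well-posedness of the regularized problem}\label{sec:wp}

We take the three requirements in turn.

\subsection{Existence}

\begin{proposition}[existence]\label{prop:ex}
The following are equivalent: {\rm(a)} condition {\rm(E)} holds; {\rm(b)} $f$ is bounded below on each fiber; {\rm(c)} $S(b)\neq\emptyset$ for all $b$. In that case $\frac12\|z-b\|_2^2+g(z)$ has a unique minimizer $z(b)$, and
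\begin{equation}\label{eq:factor}
 S(b)=M(z(b)).
\end{equation}
\end{proposition}

\begin{proof}
If $A^Tu\in\partial f(x_0)$, then $f(x)\ge f(x_0)+u^T(Ax-Ax_0)$, so (a) implies (b). Assume (b) and apply Lemma~\ref{lem:proj}. The function $\frac12\|z-b\|_2^2+\max_i\ell_i(z)$ is continuous, strictly convex and coercive, so it has a unique minimizer $z(b)$ on the closed convex set $C$. Minimizing in \eqref{eq:ls} first over each fiber and then over $z$ gives \eqref{eq:factor}, and hence (c). Finally, (c) implies (a) by \eqref{eq:fermat}.
\end{proof}

\subsection{Uniqueness}

\begin{proposition}[necessity]\label{prop:nec}
If {\rm(U)} fails, then $S(b)$ has more than one point for some $b$.
\end{proposition}

\begin{proof}
Let $y=A^Tu\in\partial f(x)$ with $\dim(\partial f(x))<n-r$. By \eqref{eq:fermat}, $x\in S(b)$ for $b=Ax+u$. By Lemma~\ref{lem:dir}, the vectors satisfying \eqref{eq:flat} form a subspace of dimension greater than $r$. It lies in $\dir(\dom(f))$, so $A$ maps it into the $r$-dimensional space $\dir(C)$. It therefore contains some $d\neq0$ with $Ad=0$. Then $y^Td=u^TAd=0$, so $f(x+td)=f(x)$ and $x+td\in S(b)$ for all $t$ near $0$.
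\end{proof}

\begin{proposition}[sufficiency]\label{prop:suf}
If {\rm(E)} and {\rm(U)} hold, then $M(z)$ is a single point $\sigma(z)$ for every $z\in C$, and $\sigma$ is affine on each $C_i$. In particular, $S(b)=\{\sigma(z(b))\}$.
\end{proposition}

\begin{proof}
We have $f(x)\ge g(Ax)\ge\ell_i(Ax)$ for all $x$. Hence
\[
 F_i:=\{x\mid f(x)=\ell_i(Ax)\}=\bigcup_{z\in C_i}M(z),\qquad\text{and so}\qquad AF_i=C_i.
\]
Also, $F_i$ is the set of minimizers of the convex function $f(x)-u_i^TAx$. So it is convex, and $y:=A^Tu_i$ is a subgradient of $f$ at each of its points.

Take $x$ in the relative interior of $F_i$. Then $x$ is accessible, and every $d\in\dir(F_i)$ satisfies \eqref{eq:flat}. Lemma~\ref{lem:dir}, condition (U) and Lemma~\ref{lem:proj} give, in this order,
\begin{equation}\label{eq:count}
 \dim(F_i)\ \le\ n-\dim(\partial f(x))\ \le\ r\ =\ \dim(AF_i).
\end{equation}
Thus $A$ is injective on the affine hull of $F_i$, and $A:F_i\to C_i$ is a bijection with an affine inverse.
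\end{proof}

\subsection{Continuity}

\begin{proposition}[continuity]\label{prop:cont}
If {\rm(E)} and {\rm(U)} hold, then $b\mapsto\sigma(z(b))$ is Lipschitz continuous.
\end{proposition}

\begin{proof}
Let $K$ be a common Lipschitz constant of the finitely many affine maps $\sigma|_{C_i}$. Every segment in $C$ splits into finitely many closed segments, each contained in some $C_i$. So $\sigma$ is $K$-Lipschitz on $C$.

The map $b\mapsto z(b)$ is $1$-Lipschitz by Moreau's argument \cite{Mor}. For $z=z(b)$ and $z'=z(b')$, Fermat's rule gives $b-z\in\partial g(z)$ and $b'-z'\in\partial g(z')$. Adding the two subgradient inequalities yields $\|z-z'\|_2^2\le(b-b')^T(z-z')$, so $\|z-z'\|_2\le\|b-b'\|_2$.
\end{proof}

A well-posed problem satisfies (E) by Proposition~\ref{prop:ex} and (U) by Proposition~\ref{prop:nec}. Propositions~\ref{prop:suf} and~\ref{prop:cont} give the converse and the Lipschitz continuity. This proves Theorem~\ref{thm:main}.

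\section{Implications}\label{sec:imp}

\subsection{Other data fidelity functions}

Two more general forms of the theorem appear in \cite[Section 3]{EDA}. The first uses the error $\frac12(Ax-b)^T\Sigma(Ax-b)$ with $\Sigma$ symmetric positive definite. Theorem~\ref{thm:main} holds for it unchanged, because replacing $(A,b)$ by $(\Sigma^{1/2}A,\Sigma^{1/2}b)$ preserves $\row(A)$ and $r$.

The second concerns uniqueness for a \emph{smooth data fidelity function} $D:\R^m\times\R^m\to\R$. This means that $D(\cdot,b)$ is strictly convex and differentiable for each $b$, and that $b\mapsto\nabla_zD(z,b)$ is a bijection of $\R^m$ for each $z$.

\begin{corollary}[smooth data fidelity]\label{cor:D}
Let $D$ be a smooth data fidelity function. Then $D(Ax,b)+f(x)$ has at most one minimizer for every $b$ if and only if {\rm(U)} holds. A minimizer exists if {\rm(E)} holds and $z\mapsto\nabla_zD(z,b)$ maps onto $\R^m$.
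\end{corollary}

\begin{proof}
If (U) fails, repeat the proof of Proposition~\ref{prop:nec} with $b$ chosen so that $\nabla_zD(Ax,b)=-u$. If (E) fails, there are no minimizers by Fermat's rule. So assume (E). As in \eqref{eq:factor}, the minimizers are the points of $M(z)$, where $z$ minimizes $D(\cdot,b)+g$. There is at most one such $z$ by strict convexity, and under (U) the set $M(z)$ is a single point by Proposition~\ref{prop:suf}.

Suppose that $\nabla_zD(\cdot,b)$ is onto. For any $\lambda>0$, the tangent planes with gradients $\pm\lambda e_1,\dots,\pm\lambda e_m$ show that $D(z,b)-\lambda\|z\|_\infty$ is bounded below. Hence $D(\cdot,b)+\max_i\ell_i$ is coercive and attains its minimum on $C$.
\end{proof}

Both families of examples in \cite[Propositions 3.1 and 3.2]{EDA} satisfy the surjectivity assumption. Existence is asserted without it in \cite[Corollary 3.2]{EDA}, but some further assumption is needed. For $m=n=1$, $A=1$, $f=0$ and $D(z,b)=e^z-bz$, both (E) and (U) hold, and there is no minimizer for $b=0$.

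\subsection{Comparison with the earlier proofs}

The sufficiency proofs in \cite{ST,GSST,EDA} start from two solutions. They choose a smallest face of the intersection of the two subdifferentials that meets $\row(A)$, and show that $\row(A)$ would meet a smaller face if this one had dimension at least $\nullity(A)$. In the generality of \cite{EDA}, this rests on a duality between two polyhedral complexes: the intersection and all its faces must again be subdifferentials, each paired with a cell of complementary dimension. It also requires that no subdifferential contain a line, which is where $\dim(\dom(f))=n$ enters. Necessity is proved there with a third complex, built from level sets, and continuity by a separate analysis of the preimages of cells under $S$.

Here the smallest face argument and the duality behind it are replaced by the second paragraph of the proof of Lemma~\ref{lem:proj} and the count \eqref{eq:count}. That count uses only the one-line half of Lemma~\ref{lem:dir}, and it also produces the affine pieces used for continuity. The only theorem on polyhedra that we need is that their linear images are polyhedral.

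\section{Conclusions}

Once the regularizer is projected to the data space, condition (U) says that the set of minimizers above each full-dimensional piece has the same dimension as the piece. The solution map is then the proximal map of the projected regularizer followed by a piecewise affine inverse of $A$. Existence, uniqueness and Lipschitz continuity follow from this description, whatever the dimension of the domain.

\end{document}
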